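# Uniqueness of a Smooth Total Heat Exchange Factor from One Interior Thermocouple under a Sharp Balance Condition, for Bodies with Analytic Temperature-Dependent Properties

Claude

*Autonomous unpublished manuscript*

**Abstract:** The total heat exchange factor $w(t)$ of a reheating furnace is usually estimated from the temperature at one point inside a trial slab. For a one-dimensional, symmetrically heated slab, this record supplies lateral Cauchy data and uniqueness is classical. In this paper, both simplifications are removed. The body has dimension at most three, its heat capacity and conductivity are real-analytic functions of temperature, and it is heated by radiation with a known surface distribution. The competing factors are smooth and nonnegative, and their difference is assumed not to change sign on some initial interval, however short. Firstly, one thermocouple is proved to determine $w$ under a balance condition. At each time, the shortest paths from the surface to the thermocouple, in the metric of the inverse diffusivity, must be finite in number, start on the smooth part of the surface and be non-focal. Each must carry more than $e^{-\pi}$ times the amplitude of all the others together. Secondly, in a smooth body, almost every pair of thermocouples determines $w$ without the balance condition. Finally, the constant is proved to be optimal in this class of models. For every amplitude ratio above $e^{\pi}\approx23.14$, an asymmetrically heated slab is constructed in which two different smooth factors give exactly the same centre temperature.

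**Keywords:** total heat exchange factor; inverse heat conduction problem; quasilinear parabolic equation; point measurement; uniqueness; Agmon estimate

**MSC:** 35R30; 35K59; 80A23

## 1. Introduction

Temperature models for reheating furnaces collect the radiative exchange into one function of time, the total heat exchange factor $w(t)$. It is calibrated by passing an instrumented slab through the furnace and solving an inverse heat conduction problem (IHCP) [1,2]. Yang, Luo, Liu, Qiao and Liu [1] estimate $w$ from the centre temperature by an adjoint conjugate gradient method. Their model has temperature-dependent properties, and it assumes that heat flows in one direction and that both faces are heated equally. The centre then has a known temperature and zero flux, so uniqueness follows from the lateral Cauchy problem [3]. A real workpiece is three-dimensional and is heated unevenly. One thermocouple then provides no Cauchy data, and it is not clear that a perfect fit to its record identifies $w$.

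Earlier uniqueness results without Cauchy data fall into two groups. In the first group, the measurement is taken on the boundary [4,5] or is an integral over the body [6]. These problems are well posed and can be treated by fixed point arguments, whereas interior point measurements lead to ill-posed problems [6]. In the second group, the sensor is interior, but the equation is linear with time-independent coefficients and the unknown enters linearly. The Laplace transform or Titchmarsh's theorem then applies [7–9]. The closest work is that of Pyatkov and Shilenkov [7], who recover surface fluxes from interior points through the asymptotics of the Green function. Neither method covers the furnace model. Its diffusivity depends on the solution, so the data are related to the unknown by an infinitely smoothing operator that is not a convolution.

This paper treats the quasilinear problem in dimension at most three. The material laws are analytic, the factors are smooth and nonnegative, and their difference keeps one sign on some initial interval. The answer depends on the shortest paths from the surface to the thermocouple in a metric that moves with the temperature. Theorem 1 gives uniqueness if these paths are finitely many, regular, and balanced in amplitude up to the factor $e^\pi$. In particular, under the above assumptions, the equal heating of [1] can be relaxed a long way, and almost every pair of thermocouples suffices in any smooth body. Theorem 2 shows that $e^\pi$ cannot be increased, even for the centre of a slab, when the known surface distribution is allowed to depend on the face and on time.

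The main step is to prove that the nonlinear temperature field damps rapid oscillations at the full rate given by this metric. The proof combines Agmon's weighted energy method [10], the weighted Gaussian transforms of time-frequency analysis [11], and a Hadamard-type parametrix. The relation between heat conduction and travel time also appears in Ikehata's work [12]. The counterexample uses Storm's linearizing transformation [13] and the classical series for the sideways heat equation [14].

The paper is organized as follows. Section 2 formulates the problem. Section 3 gives the weighted estimates, and Section 4 proves uniqueness. Section 5 constructs the counterexample, and Section 6 concludes.

## 2. Problem Formulation

### 2.1. Mathematical Model

Let $\Omega\subset\mathbb R^n$, $1\le n\le3$, be a bounded Lipschitz domain. Let $\Sigma$ be a nonempty, relatively open, $C^\infty$ part of $\partial\Omega$, so that edges and corners are allowed outside $\Sigma$. For $0<t<t_1$, the temperature satisfies

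$$
\begin{aligned}
&\rho c(T)T_t=\operatorname{div}(\lambda(T)\nabla T)\ \text{ in }\Omega,\qquad T(\cdot,0)=T_0,\\
&\lambda(T)\partial_\nu T=w(t)\,\alpha(x,t)\,\big(U(x,t)^4-T^4\big)\ \text{ on }\partial\Omega .
\end{aligned}\tag{1}
$$

Here $U$ is the furnace temperature and $\alpha$ is a known surface distribution, which includes the Stefan–Boltzmann constant. In [1], $\alpha$ is constant. The following assumptions are used throughout.

- **(A1)** $\rho c$ and $\lambda$ are positive and real-analytic on an open subinterval of $(0,\infty)$ that contains all temperatures considered.
- **(A2)** $\alpha$ and $U$ are positive, bounded and measurable, and are $C^\infty$ on $\Sigma\times[0,t_1]$. The factor $w\in C^\infty[0,t_1]$ is nonnegative.
- **(A3)** $T\in C(\overline\Omega\times[0,t_1])\cap H^1(\Omega\times(0,t_1))$ is a weak solution that is $C^\infty$ on $(\Omega\cup\Sigma)\times(0,t_1]$, and $T<U$ on $\partial\Omega$.

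The Kirchhoff variable $u=\int^T\lambda$ transforms (1) into

$$
\partial_tb(u)=\Delta u,\qquad \partial_\nu u=w(t)f(x,t,u).\tag{2}
$$

Here $b$ is analytic, $b'=\rho c/\lambda>0$, and $f=\alpha(U^4-T^4)$ is decreasing in $u$.

### 2.2. Inverse Heat Conduction Problem

Let $T_1,T_2$ solve (1) with factors $w_1,w_2$ and the same $T_0,\alpha,U$. Put $\kappa=b'(u_1)$ and $\theta=f(x,t,u_1)>0$.

At time $t$, the *thermal length* of a path is $\int\sqrt{\kappa(x,t)}\,|dx|$. A *ray* is a shortest path from $\partial\Omega$ to the sensor $x_0\in\Omega$. A ray is *regular* if it starts on $\Sigma$ and the normal exponential map of $\Sigma$ has an invertible differential at its end, that is, $x_0$ is not a focal point. Near a regular ray, and for nearby times, the length of the normal geodesics defines a smooth function $d(x,t)$ with $|\nabla d|^2=\kappa$ and $d=0$ on $\Sigma$. The *amplitude* of the ray is $A=a(x_0)>0$, where $a$ solves the following ordinary differential equation along the ray:

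$$
2\nabla d\cdot\nabla a+\big(\Delta d+\tfrac12\kappa_td\big)a=0,\qquad a=\theta/\sqrt\kappa\ \text{ at the foot}.\tag{3}
$$

**Definition 1.** *The point $x_0$ is balanced at time $t$ if it has finitely many rays $\Gamma_1,\dots,\Gamma_J$, all of them regular, and*

$$
\sum_{j\ne i}A_j<e^{\pi}A_i\qquad(i=1,\dots,J).\tag{4}
$$

A point with exactly one ray, which is regular, is always balanced. In the slab $(-1,1)$ every ray is regular, and (3) gives

$$
A_\pm=\frac{\theta(\pm1,t)}{(\kappa(\pm1,t)\,\kappa(x_0,t))^{1/4}}\exp\Big(-\frac14\int_{\Gamma_\pm}\frac{\kappa_t}{\sqrt\kappa}\,d\,|dx|\Big).\tag{5}
$$

Let $\mathcal S\subset\Omega$ be a set of sensors, possibly a single point, and suppose that $T_1=T_2$ on $\mathcal S\times[0,t_1]$. Two hypotheses are imposed.

- **(H1)** At each $t\in(0,t_1)$, some point of $\mathcal S$ is balanced for $T_1$.
- **(H2)** $w_2-w_1$ does not change sign on some interval $[0,t_0]$, $t_0>0$.

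For example, (H2) holds if the record starts before the body is charged, so that both factors vanish initially.

Put $h=w_2-w_1$ and $v=u_2-u_1$. Then

$$
\partial_t(kv)=\Delta v,\qquad \partial_\nu v-Bv=h\theta,\qquad v(\cdot,0)=0,\tag{6}
$$

where $k=\int_0^1b'(u_1+sv)\,ds$ and $B=w_2\int_0^1f_u(x,t,u_1+sv)\,ds\le0$. Testing with approximations of the indicator of $\{\pm v>0\}$ gives

$$
\int_\Omega(kv)_\pm(x,t)\,dx\le\int_0^t\!\!\int_{\partial\Omega}h_\pm\theta .\tag{7}
$$

By (H2) and (7), $v$ has one sign for $t\le t_0$. It vanishes at a sensor, so the strong maximum principle gives $v=0$, and hence $h=0$, for $t\le t_0$.

Sections 3 and 4.1 assume, for a contradiction, that $h\not\equiv0$. Let $t_*=\inf\{t:h(t)\neq0\}\in[t_0,t_1)$, and let $x_0\in\mathcal S$ be balanced at $t_*$. By (7), $v=0$ for $t\le t_*$. Thus $k$ and $\kappa$ agree to infinite order at $t_*$, and **lengths and amplitudes are computed with $k$ from now on**.

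## 3. Weighted Estimates near the Thermocouple

### 3.1. A Parametrix along the Rays

Let $r_t(x)$ be the thermal distance from $x_0$, let $d_0(t)$ be the thermal distance from $x_0$ to $\partial\Omega$, and put $D_t=(d_0(t)-r_t)_+$. Let $d_i$ be the function $d$ of the ray $\Gamma_i$. Let $\chi_i(x)$ be a smooth cutoff that equals one near $\Gamma_i$ and is supported close to it.

At time $t_*$, the ball $\{r_{t_*}\le d_0(t_*)\}$ meets $\partial\Omega$ only at the feet of the rays. On this ball $d_i\ge D_{t_*}$, with equality only on $\Gamma_i$. By compactness, there are a neighbourhood $\mathcal O$ of the ball in $\overline\Omega$, with $\overline{\mathcal O}\subset\Omega\cup\Sigma$, a number $\eta_0>0$, and an interval $I=[t_*-4\tau,t_*+4\tau]\subset(0,t_1)$, with the following properties. For $t,t'\in I$, the function $D_t$ is supported in $\mathcal O$, and

$$
d_0(t)=\min_id_i(x_0,t),\qquad d_i(x,t')\ge D_t(x)+\eta_0\ \text{ on }\overline{\mathcal O}\cap\operatorname{supp}\nabla\chi_i.\tag{8}
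$$

Moreover, $\sum\chi_i=1$ on $\Sigma$ near $\overline{\mathcal O}$. The number $\tau\le1/8$ may be decreased.

For $d\ge0$, let $E_j(d,t)$ be the inverse Laplace transform of $p^{-j/2}e^{-d\sqrt p}$. It vanishes for $t<0$. Let $k_M(x,t,t')$ be the Taylor polynomial of $k(x,\cdot)$ at $t'$ of degree $M-1$.

**Lemma 1.** *For a sufficiently large fixed $M\ge7$, there is a kernel*

$$
K(x,t,t')=\sum_{i=1}^J\chi_i(x)\sum_{j=1}^Ma_{ij}(x,t')\,E_j\big(d_i(x,t'),t-t'\big),\qquad t'\in I,\tag{9}
$$

*with smooth $a_{ij}$ and $a_{i1}(x_0,t_*)=A_i$, such that the following statements hold.*

*(a) $K'=\partial_t(k_MK)-\Delta K$ is a finite sum of terms $a(x,t')E_j(d_i,t-t')$ with smooth $a$. In each term either $j\ge M$, or $j\ge0$ and $a$ is supported in $\operatorname{supp}\nabla\chi_i$.*

*(b) The function $v_0=\int_IK(x,t,t')h(t')\,dt'$ satisfies, on $\mathcal O\times I$,*

$$
|v|+|v_0|+\sum_{l\le7}|\partial_t^l(v-v_0)|\le C\sup_{t'\le t}|h(t')|.
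$$

**Proof.** The transforms give

$$
\partial_dE_j=-E_{j-1},\quad \partial_tE_j=E_{j-2},\quad 2tE_j=dE_{j+1}+jE_{j+2},\quad E_0(0,t)=\delta(t).
$$

Drop the index $i$, and evaluate the coefficients at time $t'$. Since $|\nabla d|^2=k$,

$$
\partial_t(k_MaE_j)-\Delta(aE_j)=\big[2\nabla d\cdot\nabla a+(\Delta d+\tfrac12k_td)a\big]E_{j-1}+\cdots .
$$

The dots denote finitely many terms $E_l$, $l\ge j$, with smooth coefficients. If $B$ is also replaced by its Taylor polynomial, then on $\Sigma$

$$
(\partial_\nu-B)(aE_j)=\sqrt k\,aE_{j-1}+\cdots .
$$

Choose $a_1,\dots,a_M$ successively by solving transport equations along the normal geodesics, the first of which is (3). This removes $E_0,\dots,E_{M-1}$ from the equation. On the boundary it leaves $\theta E_0$ and terms of index at least $M$. Adding the commutators with $\chi_i$ proves (a).

The function $E_j$ is smooth away from $(0,0)$ and is parabolically homogeneous of degree $j-2$. Hence, near $\overline{\mathcal O}$, the remaining terms and the Taylor remainders are of class $C^l$, where $l\to\infty$ as $M\to\infty$. Thus $v-v_0$ solves (6) locally, with $h\theta$ replaced by interior and boundary data whose $C^l$ norms up to time $t$ are at most $C\sup_{t'\le t}|h|$. The same quantity bounds $|v_0|$, since $E_1\le Ct^{-1/2}$. By (7), it also bounds the $L^1$ norm of $v$. Local parabolic estimates up to the boundary [15] now give (b). □

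### 3.2. The Weighted Norms

For large $\gamma$, let $t_\gamma$ maximize $e^{-\gamma t}|h(t)|$ on $I$, and put $h_\gamma=|h(t_\gamma)|>0$. Then $t_\gamma\to t_*$ and $\gamma h_\gamma=|h'(t_\gamma)|\le C$. Translate time so that $t_\gamma=0$. Then $[-3\tau,3\tau]\subset I$. Write $D$ and $d_0$ for $D_t$ and $d_0(t)$ at this time. The function

$$
\tilde h=h_\gamma^{-1}e^{-\gamma t}h\,\mathbf 1_I
$$

satisfies $|\tilde h|\le1=|\tilde h(0)|$. Let $\varepsilon$ be any number with

$$
h_\gamma\le\varepsilon\le\gamma^{-1/2}.\tag{10}
$$

All constants below are independent of $\gamma$ and $\varepsilon$, and $O(\varepsilon^\infty)$ means $O(\varepsilon^l)$ for every $l$. Fix a large constant $R$. The *strip* is the set $|\operatorname{Im}t|\le R\varepsilon$.

Extend $u_1,u_2$ from $\overline{\mathcal O}\times I$ to all real $t$, with bounded derivatives and with values in a compact interval on which $b$ is analytic. This also extends $k$. Define

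$$
\Pi a(t)=\int\phi(s)a(t-\varepsilon s)\,ds,
$$

where $\hat\phi\in C_c^\infty$ is real, even and equal to one near zero. If $a$ has bounded derivatives, then $\Pi a$ is entire and each of its derivatives is bounded in the strip. Since $\Pi$ reproduces polynomials, for every $l$,

$$
\Big|\Pi a(t+s)-\sum_{j<l}\frac{a^{(j)}(t)}{j!}s^j\Big|\le C_l(\varepsilon+|s|)^l\qquad(t\in\mathbb R,\ |\operatorname{Im}s|\le R\varepsilon).\tag{11}
$$

Consequently, $F(\Pi u_1,\Pi u_2)-\Pi F(u_1,u_2)=O(\varepsilon^\infty)$ in the strip for every analytic $F$.

Let $\bar k$ denote any of $b'(\Pi u_1)$, $b'(\Pi u_2)$ and $\Pi k$. By Lemma 1(b), $|v(x,0)|\le C\varepsilon$. Hence $\bar k(x,t)\ge(1-C\varepsilon-C_0|t|)k(x,0)$ for $|t|\le\tau$, where $C_0$ does not depend on $\tau$. Fix $\tau\le1/(2C_0)$ and put $\chi(t)=(1-|t|/\tau)_+$. Comparing lengths at different times gives

$$
\chi(t)|\nabla D|\le(1+C\varepsilon)\sqrt{\bar k},\qquad d_i(x,t')\ge\chi(t')D(x).\tag{12}
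$$

For $\beta\in\{0,\gamma\}$ and real $\sigma$, put $p=\beta+i\sigma/\varepsilon$, $z=\sqrt p$ and $N(p)=(\operatorname{Re}z)^2=(|p|+\operatorname{Re}p)/2$. Define

$$
\Phi(p)=\min\{4\varepsilon N,\sqrt N,4/\varepsilon\},\qquad W=\vartheta\,\chi(t)D(x)\Phi(p),\qquad0\le\vartheta\le1-L\varepsilon,\tag{13}
$$

where $L$ is fixed in Lemma 3. The function $\Phi$ is subadditive, because it is a concave increasing function of the subadditive function $N$. Also, $|\partial_\sigma\Phi|\le2$, and $W$ is Lipschitz in $(x/\varepsilon,t/\varepsilon,\sigma)$, uniformly in all parameters. In the *band* $1/16\le\varepsilon^2N\le16$, one has $\Phi=\operatorname{Re}z$.

A *window of size $\Lambda$* is a function $g$ that is holomorphic in $|\operatorname{Im}s|\le R$ and satisfies $|g(s)|\le\Lambda e^{-(\operatorname{Re}s)^2/2}$ there. Put

$$
V_gy(x,t,\sigma)=\int g(s)e^{-i\sigma s}y(x,t+\varepsilon s)\,ds,
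$$

and write $V$ when $g=e^{-s^2}$. Three weights are used: $m_0=1+\sigma^2$ with $\beta=0$, and $m_1=1$ and $m_2=(1+\Phi)^7$ with $\beta=\gamma$. Define

$$
\|y\|_j=\sup_{t,\sigma}m_j\|e^WVy\|_{L^2(\mathcal O)},\qquad
[G]_j=\sup_{|t|\le\tau,\ \sigma}\frac{m_j\|e^WVG\|_{L^2(\mathcal O)}}{|p|+1/\varepsilon}.
$$

Let $\|y\|_j^0$ be the first norm with $W=0$. Let $\|y\|_{\mathcal A}$ be $\|y\|_0$ with $L^\infty(\mathcal O)$ in place of $L^2(\mathcal O)$.

Terms that vanish for $|t|\le2\tau$ are called *remote*. Since $W\le C/\varepsilon$, the Gaussian shows that $[G_0+(\partial_t+\beta)G_1]_j=O(\varepsilon^\infty)$ if $G_0,G_1$ are remote and bounded. For $j=0$, two bounded time derivatives are also required.

**Lemma 2.** *(a) Replacing $V$ by $V_g$, where $g$ has size $\Lambda$ and may depend on $(x,t)$, increases $\|\cdot\|_j$ and $\|\cdot\|_{\mathcal A}$ by at most a factor $C\Lambda$. In particular, if $a$ is holomorphic and bounded by $\Lambda$ in the strip, then multiplication by $a$ has norm at most $C\Lambda$, and $\|a\|_{\mathcal A}\le C\Lambda$.*

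*(b) $\|y_1y_2\|\le C\|y_1\|_{\mathcal A}\|y_2\|$ for each of the norms $\|\cdot\|_{\mathcal A}$, $\|\cdot\|_0$ and $\|\cdot\|_1$.*

*(c) $[(\partial_t+\beta)y]_j\le C\|y\|_j$.*

**Proof.** Insert $1=\sqrt{2/\pi}\int e^{-2(s-s')^2}ds'$ into $V_gy$. By a contour shift, the Fourier transform of $g(s)e^{-(s-s')^2}$ is at most $C\Lambda e^{-s'^2/4-R|\sigma'|}$. Hence

$$
|V_gy(t,\sigma)|\le C\Lambda\iint e^{-s'^2/4-R|\sigma'|}\,|Vy(t+\varepsilon s',\sigma+\sigma')|\,ds'd\sigma'.\tag{14}
$$

Since $W+\log m_j$ is uniformly Lipschitz and $R$ is large, (a) follows. For the last assertion in (a), note that $\|1\|_{\mathcal A}\le C$.

With $g=e^{-s^2/2}$, the transform $V(y_1y_2)$ is $(2\pi)^{-1}$ times the convolution of $V_gy_1$ and $V_gy_2$ in $\sigma$. The subadditivity of $\Phi$ and the bound $m_0^{-1}*m_j^{-1}\le Cm_j^{-1}$, $j=0,1$, give (b). Finally, (c) follows from (a) and

$$
V\big((\partial_t+\beta)y\big)=pVy+\varepsilon^{-1}V_{2se^{-s^2}}\,y.\tag{15}
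$$

Lemma 2 is proved. □

**Lemma 3.** *There is a constant $L$ with the following property. If $\gamma$ is large and $(\partial_t+\beta)(\bar ky)-\Delta y=G$ in $(\mathcal O\cap\Omega)\times\mathbb R$, then*

$$
\|y\|_j\le C\varepsilon^{-1}\big([G]_j+\|y\|_j^0\big),\qquad j=0,1,2.
$$

**Proof.** We may assume $\|y\|_j^0<\infty$. Then $\|y\|_j<\infty$, because $W$ is bounded. If $|t|\ge\tau$ or $|p|\le L/\varepsilon$, then $W\le CL$ and there is nothing to prove. Fix any other $(t,\sigma)$ and put $Y=Vy$. By (15),

$$
(p\bar k(x,t)-\Delta)Y=H,\qquad H=VG-\varepsilon pV_{g_1}y-\varepsilon^{-1}V_{g_2}y .
$$

Here $g_1=e^{-s^2}(\bar k(t+\varepsilon s)-\bar k(t))/\varepsilon$ and $g_2=2se^{-s^2}\bar k(t+\varepsilon s)$ are windows of bounded size. Therefore, with $C$ independent of $L$,

$$
\frac{m_j}{|p|}\|e^WH\|_{L^2}\le C[G]_j+C\Big(\varepsilon+\frac1{\varepsilon|p|}\Big)\|y\|_j .
$$

For large $L$, (12) gives $|\nabla W|\le\omega\sqrt{\bar k}\operatorname{Re}z$, where $\omega=(1-L\varepsilon/2)\Phi/\operatorname{Re}z<1$. The function $\psi=e^W-1$ vanishes on the boundary of $\mathcal O\cap\Omega$. Test the equation with $\bar z\psi^2\overline Y$ and take real parts. This is justified by first using $(\psi-\delta)_+$, $\delta>0$. With $L^2$ norms, the result is

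$$
\operatorname{Re}z\,\big(|p|\,\|\sqrt{\bar k}\psi Y\|^2+\|\psi\nabla Y\|^2\big)\le2|z|\,\|\psi\nabla Y\|\,\|Y\nabla\psi\|+|z|\,\|\psi H\|\,\|\psi Y\|.
$$

Put $X=\|\sqrt{\bar k}e^WY\|$ and $X_0=\|\sqrt{\bar k}Y\|$. Young's inequality gives $(X-X_0)^2\le\omega^2X^2+C|p|^{-1}\|e^WH\|X$. Hence

$$
(1-\omega^2)X\le2X_0+C|p|^{-1}\|e^WH\|.
$$

There are two cases.

Case 1: $\varepsilon^2N\le1/64$. Then $\omega\le1/2$ and $1/(\varepsilon|p|)\le1/L$.

Case 2: $\varepsilon^2N>1/64$. Then $1-\omega^2\ge L\varepsilon/2$ and $1/(\varepsilon|p|)\le64\varepsilon$.

In both cases,

$$
m_jX\le C\varepsilon^{-1}([G]_j+\|y\|_j^0)+C(\varepsilon+1/L)\|y\|_j .
$$

Take the supremum, and fix $L$ so large that the last term is absorbed. □

### 3.3. Regularity of the Nonlinear Coefficient

The next lemma is the only place in the uniqueness proof where (A1) is used beyond smoothness. It uses the interior estimate, valid for $n\le3$,

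$$
|Y(x)|\le Cr^{-n/2}\big(\|Y\|_{L^2(B_r(x))}+r^2\|\Delta Y\|_{L^2(B_r(x))}\big).\tag{16}
$$

**Lemma 4.** *For $\vartheta=1-L\varepsilon$, one has $\|k-\Pi k\|_{\mathcal A}=O(\varepsilon^\infty)$.*

**Proof.** Let $u$ be $u_1$ or $u_2$, and put $y=u-\Pi u$ and $\bar k=b'(\Pi u)$. For $\vartheta=0$, smoothness gives $\|y\|_{\mathcal A}=O(\varepsilon^\infty)$. This norm is continuous in $\vartheta$. It therefore suffices to show, uniformly in $\vartheta$, that $\|y\|_{\mathcal A}\le\varepsilon^2$ implies $\|y\|_{\mathcal A}=O(\varepsilon^\infty)$.

Assume $\|y\|_{\mathcal A}\le\varepsilon^2$. Write

$$
b(u)=b(\Pi u)+\bar ky+e_1y,\qquad b'(u)=\bar k+e_2 .
$$

The functions $e_1,e_2$ are power series in $y$ without constant term. Their coefficients of order $l$ are holomorphic and bounded by $C^l$ in the strip. Lemma 2 gives $\|e_1\|_{\mathcal A}+\|e_2\|_{\mathcal A}\le C\varepsilon^2$.

The function $S=\partial_tb(u)-\Delta u$ vanishes for $t\in I$, and

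$$
\begin{aligned}
\partial_t(\bar ky)-\Delta y&=-\partial_t(e_1y)-\partial_t\big(b(\Pi u)-\Pi b(u)\big)+S-\Pi S,\\
\partial_t(\bar ku_t)-\Delta u_t&=-\partial_t(e_2u_t)+S_t .
\end{aligned}
$$

By (11), $b(\Pi u)-\Pi b(u)=O(\varepsilon^\infty)$ in the strip. Also by (11), $e^{-s^2}\Pi S(t+\varepsilon s)$ is a window of size $O(\varepsilon^\infty)$ when $|t|\le\tau$. The terms $S$ and $S_t$ are remote. Lemmas 2 and 3 give

$$
\|y\|_0\le C\varepsilon\|y\|_0+O(\varepsilon^\infty),\qquad\|u_t\|_0\le C\varepsilon\|u_t\|_0+C/\varepsilon .
$$

Thus $\|y\|_0=O(\varepsilon^\infty)$ and $\|u_t\|_0\le C/\varepsilon$. Since $\Delta y=b'(u)u_t-S-\Pi\Delta u$, it follows that $\|\Delta y\|_0\le C/\varepsilon$.

Where $D\le C\varepsilon$, the weight $W$ is bounded and the estimate for $\vartheta=0$ applies. Elsewhere, apply (16) to $Vy$ with $r=\varepsilon^l$. The weight varies by a bounded amount on this ball, so

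$$
\|y\|_{\mathcal A}\le O(\varepsilon^\infty)+C\varepsilon^{l/2-1}
$$

for every $l\ge1$. This closes the continuity argument.

Finally, $k=F(u_1,u_2)$ with $F$ analytic. Expand $F$ about $(\Pi u_1,\Pi u_2)$ and use Lemma 2 and (11). □

## 4. Uniqueness of the Heat Exchange Factor

### 4.1. The Frequencies Seen by the Thermocouple

From now on, $\vartheta=1-L\varepsilon$ and $\beta=\gamma$. Put $\tilde v_0=h_\gamma^{-1}e^{-\gamma t}v_0$.

**Lemma 5.** *For $p$ in the band, $|V\tilde v_0(x_0,0,\sigma)|\le C\varepsilon^3e^{-d_0\operatorname{Re}z}$.*

**Proof.** Let $\mathcal Ly=(\partial_t+\gamma)(\Pi k\cdot y)-\Delta y$. Choose $\chi_0\in C_c^\infty(-3\tau,3\tau)$ equal to one on $[-2\tau,2\tau]$. Put $\tilde v=\chi_0h_\gamma^{-1}e^{-\gamma t}v$, which is bounded by Lemma 1(b).

*Step 1: the exact difference.* Up to a remote term,

$$
\mathcal L\tilde v=-(\partial_t+\gamma)\big((k-\Pi k)\tilde v\big).
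$$

Lemmas 2–4 give $\|\tilde v\|_1\le C/\varepsilon$. Since $m_2\le C\varepsilon^{-7}$, they then give $[\mathcal L\tilde v]_2=O(\varepsilon^\infty)$.

*Step 2: the kernel.* Let $\tilde E_j(t)=e^{-\gamma(t-t')}E_j(d,t-t')$, where $d=d_i(x,t')$. Laplace inversion gives

$$
V\tilde E_j(t,\sigma)=\frac1{2i\sqrt\pi}\int_{\operatorname{Re}p'=\gamma}e^{\varepsilon^2(p'-p)^2/4}\,p'^{-j/2}e^{-d\sqrt{p'}}e^{(p'-\gamma)(t-t')}\,dp'.\tag{17}
$$

Let $R'=1+\max D/\tau$, and move each $p'$ to $p'-R'\Phi(p')\operatorname{sgn}(t-t')$. The displacement is at most $4R'\varepsilon|p'|$, so the negative real axis is not crossed. It changes $\sqrt{p'}$ by $O(1)$, and it changes the modulus of the Gaussian by a bounded factor. It gains the factor $e^{-R'|t-t'|\Phi(p')}$. By (12), $d+R'|t-t'|\ge\chi(t)D+|t-t'|$. Since $|\sqrt{p'}|\ge\max(1,\Phi(p'))$ and $|\partial_\sigma\Phi|\le2$, we obtain

$$
|V\tilde E_j|\le C\varepsilon^{-1}(1+\Phi)^{-j}\exp\big(-(\chi(t)D+\min(1,|t-t'|))\Phi\big).\tag{18}
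$$

On $\operatorname{supp}\nabla\chi_i$, (8) gives the additional factor $e^{-\eta_0\Phi}$. By (14), these bounds also hold for $V_g$, multiplied by the size of $g$.

*Step 3: the error of the parametrix.* One has

$$
\mathcal L\tilde v_0=\int\Big[(\partial_t+\gamma)\big((\Pi k-k_M)e^{-\gamma(t-t')}K\big)+e^{-\gamma(t-t')}K'\Big]\tilde h(t')\,dt'.
$$

By (11), the factor $\Pi k-k_M$ produces windows of size $C(\varepsilon+|t-t'|)^M$. For $|t|\le\tau$ and $t'\in I$,

$$
m_2\,(\varepsilon+|t-t'|)^Me^{-|t-t'|\Phi}+m_2(1+\Phi)^{-M}+m_2e^{-\eta_0\Phi}\le C .
$$

Hence (15), (18) and Lemma 1(a) give $[\mathcal L\tilde v_0]_2\le C/\varepsilon$.

*Step 4: the remainder.* Put $y=\tilde v-\chi_0\tilde v_0$. The cutoff adds only remote terms, so $[\mathcal Ly]_2\le C/\varepsilon$. Since $\Phi\le4\varepsilon|p|$, seven integrations by parts and Lemma 1(b) give $\|y\|_2^0\le C$. Lemma 3 now yields $\|y\|_2\le C\varepsilon^{-2}$.

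In the band, $|p|\le32\varepsilon^{-2}$, so the equation gives $m_2\|e^W\Delta Vy\|_{L^2}\le C\varepsilon^{-4}$ at $t=0$. Apply (16) at $x_0$ with $r=\varepsilon$. In the band, $m_2\ge(4\varepsilon)^{-7}$ and $W(x_0,0,\sigma)\ge d_0\operatorname{Re}z-C$. Therefore

$$
|Vy(x_0,0,\sigma)|\le C\varepsilon^{7/2}e^{-d_0\operatorname{Re}z}.
$$

The two records coincide, so $\tilde v(x_0,\cdot)=0$. The term $(1-\chi_0)\tilde v_0$ contributes only $O(e^{-\tau^2/\varepsilon^2})$. Lemma 5 is proved. □

**Lemma 6.** *Fix $\psi\in C_c^\infty(\mathbb R)$. If $\gamma+i\xi$ lies in the band whenever $\varepsilon^2\xi\in\operatorname{supp}\psi$, then*

$$
\Big|\iint e^{-i\xi t}\,\psi(\varepsilon^2\xi)\,\tilde h(t)\,dt\,d\xi\Big|\le C\varepsilon .
$$

**Proof.** Put $z'=\sqrt{p+i\eta/\varepsilon}$ and, for $t\in I$, define

$$
\mathfrak m(t,p)=\frac{ze^{zd_0}}{2\sqrt\pi}\int_{|\eta|\le1/(100\varepsilon)}e^{-\eta^2/4-i\eta t/\varepsilon}\sum_{i,j}a_{ij}(x_0,t)\,z'^{-j}e^{-z'd_i(x_0,t)}\,d\eta .
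$$

The omitted range of $\eta$ would contribute $O(\varepsilon^\infty)$. Thus (9), (17) and Lemma 5 give, for $p=\gamma+i\xi$ in the band,

$$
\int e^{-i\xi t}\,\mathfrak m(t,p)\,\tilde h(t)\,dt=O(\varepsilon^3).\tag{19}
$$

The function $\mathfrak m$ is holomorphic in $p$ within distance $\varepsilon^{-2}/100$ of these points. There, $\operatorname{Re}z'$ and $|z'|$ are comparable to $1/\varepsilon$, and $|z'-z|\le C|\eta|$. Also, $d_i(x_0,t)\ge d_0-C|t|$. Hence

$$
|e^{zd_0-z'd_i}|\le e^{C|\eta|+C|t|/\varepsilon}.
$$

Shifting $\eta$ by $-iC_1\operatorname{sgn}t$, with $C_1$ large, cancels the growth in $t$. The end pieces of the contour are negligible. Therefore $|\mathfrak m|+\varepsilon|\partial_t\mathfrak m|\le C$, and Cauchy's estimates show that each derivative in $\xi$ gains a factor $\varepsilon^2$.

Next, put $\delta_i=d_i(x_0,0)-d_0\ge0$. One has

$$
z'-z=\frac{i\eta}{2\varepsilon z}+O(\varepsilon\eta^2),\qquad e^{-z'\delta_i}-e^{-z\delta_i}=O(\varepsilon|\eta|).
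$$

Evaluating the Gaussian integral gives

$$
\mathfrak m(0,p)=e^{-d_0^2/(4\varepsilon^2p)}\sum_ia_{i1}(x_0,0)\,e^{-z\delta_i}+O(\varepsilon).\tag{20}
$$

The minimum of $e^{-s}(\cos s+\sin s)$ on $s\ge0$ is $-e^{-\pi}$. Hence $e^{-r}(\cos s+\sin s)\ge-e^{-\pi}$ whenever $0\le s\le r$. Suppose that $0\le\arg z\le\pi/4$; the other case is conjugate. By (8), some $\delta_i$ is zero. The real part minus the imaginary part of the sum in (20) is therefore at least

$$
a_{i1}(x_0,0)-e^{-\pi}\sum_{j\ne i}a_{j1}(x_0,0).
$$

By (4) and $t_\gamma\to t_*$, this has a positive lower bound. Thus $|\mathfrak m(0,p)|\ge1/C$ in the band.

Multiply (19) by $\psi(\varepsilon^2\xi)/\mathfrak m(0,p)$ and integrate in $\xi$. The right side is $O(\varepsilon)$. The left side differs from the required integral by $\int\mathcal K\tilde h\,dt$, where

$$
\mathcal K(t)=\int e^{-i\xi t}\psi(\varepsilon^2\xi)\Big(\frac{\mathfrak m(t,p)}{\mathfrak m(0,p)}-1\Big)d\xi .
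$$

Three integrations by parts give $|\mathcal K(t)|\le C|t|\varepsilon^{-3}(1+|t|/\varepsilon^2)^{-3}$. Hence $\|\mathcal K\|_{L^1}\le C\varepsilon$, and the lemma follows. □

### 4.2. The Uniqueness Theorem

**Theorem 1.** *Let $T_1,T_2$ solve (1) under (A1)–(A3), with factors $w_1,w_2$ and the same $T_0,\alpha,U$. Suppose that $T_1=T_2$ on $\mathcal S\times[0,t_1]$ and that (H1) and (H2) hold. Then $w_1=w_2$ on $[0,t_1]$.*

**Proof.** Suppose not, and use the preceding notation. Choose $\psi_0\in C_c^\infty(-2,2)$ equal to one on $[-1,1]$. Put $\varepsilon_j=(2^j\gamma)^{-1/2}$. Since $h_\gamma\le C/\gamma$, there is an index $l$ with $h_\gamma\le\varepsilon_l<2h_\gamma$. Write

$$
\psi_0(\varepsilon_l^2\xi)=\psi_0(\varepsilon_0^2\xi)+\sum_{j=1}^l\big[\psi_0(\varepsilon_j^2\xi)-\psi_0(2\varepsilon_j^2\xi)\big].
$$

Each $\varepsilon_j$ satisfies (10), and $1/4\le\varepsilon_j^2N(\gamma+i\xi)\le2$ on the support of the corresponding term. Lemma 6 gives

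$$
\Big|\frac1{2\pi}\iint e^{-i\xi t}\psi_0(\varepsilon_l^2\xi)\tilde h(t)\,dt\,d\xi\Big|\le C\sum_j\varepsilon_j\le C\gamma^{-1/2}.
$$

On the other hand, $|\tilde h(t)-\tilde h(0)|\le C|t|/h_\gamma$ for all $t$. This follows by differentiation when $|t|\le1/\gamma$, and from $|\tilde h|\le1$ and $\gamma h_\gamma\le C$ otherwise. The last integral therefore differs from $\tilde h(0)$ by at most $C\varepsilon_l^2/h_\gamma\le Ch_\gamma$. Consequently,

$$
1=|\tilde h(0)|\le C\gamma^{-1/2}+C\gamma^{-1},
$$

which is impossible for large $\gamma$. □

**Corollary 1.** *Under (A1)–(A3) and (H2), equal records imply $w_1=w_2$ in each of the following cases.*

*(a) $\Omega$ is a slab with one sensor, and (5) satisfies $e^{-\pi}<A_+/A_-<e^\pi$ at those times when the sensor is thermally equidistant from the faces.*

*(b) $\Sigma=\partial\Omega$, $T_1$ is smooth up to $t=0$, and there is one sensor, at any depth below a positive bound depending on $T_1$.*

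*(c) $\Sigma=\partial\Omega$, and there are two sensors, whose positions avoid a null subset of $\Omega\times\Omega$ depending on $T_1$.*

**Proof.** Case (a) is immediate. Case (b) follows from the tubular neighbourhood theorem, uniformly in $t$.

For (c), call $(x,t)$ *bad* if $x$ has two regular rays or a focal ray at time $t$. All other points are balanced. Two regular rays give $d_1=d_2$ and $\nabla d_1\ne\nabla d_2$ for two of countably many local branches of $d$. At a focal point, the Jacobian of the normal exponential map vanishes to finite order along the geodesic. Hence some derivative of the Jacobian in arclength has a simple zero there.

In both situations, the implicit function theorem places the bad set in countably many smooth images $(\Xi(y,t),t)$, with $y$ in an open subset of $\mathbb R^{n-1}$. Pairs that are bad at the same time therefore lie in countably many smooth images of open subsets of $\mathbb R^{2n-1}$. These are null in $\mathbb R^{2n}$, and (H1) holds for all other pairs. □

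## 5. Sharpness of the Constant $e^\pi$

The symbols of Sections 3 and 4 are not retained in this section. Time runs over a short interval $[-t_2,t_2]$.

### 5.1. Exact Solutions with the Same Centre Temperature

Take $\Omega=(-1,1)$, $x_0=0$, $\lambda=1$ and $\rho c=(2-T)^{-2}$. Then $P=2-T$ satisfies $P_t=P^2P_{xx}$. Storm's transformation [13] takes the following form, which is checked by differentiation: if $X_t=X_{\xi\xi}$ and $X_\xi>0$, then $P(X(\xi,t),t)=X_\xi(\xi,t)$ defines a solution.

Thermal length is $|d\xi|$. The faces are the curves $X(\xi_\pm(t),t)=\pm1$, and the inward fluxes are

$$
q_\pm=\pm T_x(\pm1,t)=\mp X_{\xi\xi}/X_\xi=\pm\xi_\pm'.
$$

Subscripts $\pm$ denote values at the faces.

Fix $\varrho>e^\pi$, and put $\ell=3(\varrho+1)/(\varrho-1)$. For small $\delta>0$, let $X_1$ be the heat polynomial with

$$
X_1(\xi,0)=\xi+\delta\big(\ell(\xi-\xi^3)+\xi^4-\xi^6\big),
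$$

and let $T_1$ be the corresponding temperature. Below, $T_\pm$, $P_\pm$, $q_\pm$ and $\xi_\pm$ refer to $T_1$. At $t=0$,

$$
\xi_\pm=\pm1,\qquad P_\pm q_\pm=6\delta(\ell\pm3)>0,\qquad q_+-q_-=36\delta+O(\delta^2).
$$

The centre is a curve $\xi=s_1(t)=O(t^2)$. It is therefore thermally equidistant from the faces only at $t=0$. Since $\kappa_t/\kappa=-2\partial_\xi^2\log P$ and $\partial_\xi P=0$ at the centre at $t=0$, formula (5) with $w_1=1$ gives $A_\pm=P_\pm q_\pm$. Thus $A_+/A_-=\varrho$.

Let $P_0(t)=\partial_\xi X_1(s_1(t),t)$. For analytic $s$, use the classical sideways series [14]

$$
X=\sum_{j\ge0}\frac{\partial_t^j[P_0\,(\xi-s)^{2j+1}]}{(2j+1)!}=\frac1{2\pi i}\oint P_0(t+\eta)\,\mathcal E(\xi-s(t+\eta),\eta)\,d\eta,\tag{21}
$$

where $\mathcal E(x,\eta)=\eta^{-1}\int_0^xe^{(x^2-y^2)/4\eta}dy$. This function solves the heat equation, with $X=0$ and $X_\xi=P_0$ on $\xi=s(t)$. Thus **every choice of $s$ gives the same centre temperature**. By uniqueness in the analytic Cauchy problem, $s=s_1$ gives $X_1$.

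The derivative of (21) at $s_1$ in the direction $\varphi/P_0$ is

$$
Y[\varphi]=-\partial_\xi\,\frac1{2\pi i}\oint\varphi(t+\eta)\,\mathcal E(\xi-s_1(t+\eta),\eta)\,d\eta .
$$

Put $\varphi_\mu=t^\mu e^{-\zeta^2/4t}$ for $t>0$ and complex $\mu,\zeta$.

**Lemma 7.** *If $|\arg\zeta|<\pi/4$ and $|\zeta|$ exceeds an absolute constant, then for $\xi$ near $1$ and small $t>0$,*

$$
Y[\varphi_\mu](\pm\xi,t)=-\tfrac12t^\mu\Big(\frac\zeta{\zeta-\xi}\Big)^{\mu+1/2}e^{-(\zeta-\xi)^2/4t}\,(1+tB_\pm).\tag{22}
$$

*The functions $B_\pm$ are holomorphic in $(\xi,\zeta)$ and smooth up to $t=0$. Their Taylor coefficients in $t$ are polynomials in $\mu$.*

The proof is given in Appendix A.

### 5.2. Matching the Two Radiation Conditions

A variation $Y$ of $X_1$ moves the faces by $-Y/P_\pm$. The resulting variations of flux and temperature are

$$
\dot q_\pm=\mp\frac d{dt}\frac{Y(\xi_\pm(t),t)}{P_\pm},\qquad\dot T_\pm=-(Y_\xi\pm q_\pm Y)(\xi_\pm(t),t).
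$$

Put $F_\pm=\dot q_\pm/q_\pm$, $Q_\pm=4T_\pm^3\dot T_\pm/q_\pm$ and $\Lambda_\pm=4T_\pm^3P_\pm$. Define $\zeta=2Z+1$ by

$$
Z=\frac{\log\varrho+i\pi}{q_+(0)-q_-(0)}.\tag{23}
$$

The assumption $\varrho>e^\pi$ says exactly that $\nu=\operatorname{Re}Z^2>0$. As $\delta\to0$, $|Z|\to\infty$ with fixed argument, so Lemma 7 applies.

**Lemma 8.** *There are $\mu,a\in\mathbb C$ and positive functions $k_\pm\in C^\infty[0,t_2]$ such that, for $Y=Y[\varphi]$ with $\varphi=\varphi_\mu+a\varphi_{\mu+1}$,*

$$
F_++k_+Q_+=F_-+k_-Q_- .
$$

*Moreover, $t^{2-\mu}e^{Z^2/t}F_\pm$, $t^{1-\mu}e^{Z^2/t}Q_\pm$ and $t^{-1}\operatorname{Im}(Q_+/Q_-)$ are smooth and nonzero at $t=0$.*

**Proof.** Choose $k_0>0$ such that $\omega_0=(q_+-q_-)/2-k_0(\Lambda_+-\Lambda_-)$ is nonzero at $t=0$. Put

$$
\mathcal R[\varphi]=F_++k_0Q_+-F_--k_0Q_- .
$$

Let $\zeta=2Z+1$ vary for the moment. By (22),

$$
\mathcal R[\varphi_\mu]=t^{\mu-2}(\zeta/2Z)^{\mu+1/2}e^{-Z^2/t}\big(R_0(\zeta)+tR_1(\zeta,\mu)+\cdots\big),
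$$

where $R_1$ is a polynomial in $\mu$ and

$$
R_0=\frac{Z^2}2\Big(\frac{e^{Zq_+}}{P_+q_+}+\frac{e^{Zq_-}}{P_-q_-}\Big)\Big|_{t=0}.
$$

The value (23) is a simple zero of $R_0$. Compare the expansions in the identity $\partial_\zeta\varphi_\mu=-\frac\zeta2\varphi_{\mu-1}$. At this zero, they give

$$
R_1(\mu)-R_1(\mu-1)=R_0'(\zeta)/Z\ne0 .
$$

Hence $R_1$ is affine and nonconstant in $\mu$. Let $\mu$ be its root. Since $R_1(\mu+1)\ne0$, the number $a$ can be chosen to cancel the next term. Then $\mathcal R[\varphi]$ is $t^{\mu+1}e^{-Z^2/t}$ times a smooth function. The assertions on $F_\pm$ and $Q_\pm$ follow from (22). Thus $\mathcal R/Q_-$ is $t^2$ times a smooth function.

With $y_\pm=Y(\xi_\pm(t),t)$, differentiation of (22) gives

$$
\dot q_\pm=\mp\frac{y_\pm}{P_\pm}\Big(\frac{Z^2}{t^2}+\frac\mu t+O(1)\Big),\qquad
\dot T_\pm=\mp y_\pm\Big(\frac Zt+\frac{\mu+1/2}{2Z}+\frac{q_\pm}2+O(t)\Big).
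$$

Therefore, with a constant $c_1$ common to both faces,

$$
F_\pm+k_0Q_\pm=\frac{ZQ_\pm}{\Lambda_\pm t}\Big(1+c_1t+\frac tZ\Big(k_0\Lambda_\pm-\frac{q_\pm}2\Big)+O(t^2)\Big).
$$

The two left sides agree up to a relative error $O(t^3)$. It follows that

$$
\frac{Q_+}{Q_-}=\frac{\Lambda_+}{\Lambda_-}\Big(1+\frac{\omega_0t}Z+O(t^2)\Big).
$$

Since $Z$ is not real, the assertion on $\operatorname{Im}(Q_+/Q_-)$ follows. The complex equation

$$
l_+Q_+/Q_--l_-=-\mathcal R/Q_-
$$

now has a unique real solution $l_\pm$, which is smooth and $O(t)$. Take $k_\pm=k_0+l_\pm$. □

**Theorem 2.** *Let $\varrho>e^\pi$. For the slab $(-1,1)$ with $\lambda=1$ and $\rho c=(2-T)^{-2}$, there are $t_2>0$, smooth positive functions $\alpha(\pm1,t)$ and $U(\pm1,t)$, and two smooth solutions on $[-t_2,t_2]$ that satisfy (A1)–(A3) and have the following properties.*

*(a) Their factors are $w_1\equiv1$ and $w_2>0$. For $t\le0$, $w_2=1$ and $T_2=T_1$, but $w_2\not\equiv1$.*

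*(b) $T_1(0,t)=T_2(0,t)$ for all $t$.*

*(c) The centre is balanced for $T_1$ at every $t\ne0$. At $t=0$ it has two regular rays, with $A_+/A_-=\varrho$.*

*Hence $e^\pi$ cannot be replaced by any larger constant in Theorem 1 or Corollary 1(a).*

**Proof.** Let $X_2=X_1$ for $t\le0$. For $t>0$, define $X_2$ by (21) with $s=s_1+(\operatorname{Re}\varphi)/P_0$, continued analytically from the real axis.

Use the circle $|\eta|=t/|\zeta|$. On it, as $t\downarrow0$,

$$
s-s_1=O(e^{-(\nu-C|\zeta|)/t}),\qquad \partial_x^j\mathcal E=O(e^{C|\zeta|/t})\quad(|x|\le3),
$$

with an absolute constant $C$. Since $\nu/|\zeta|\to\infty$ as $\delta\to0$, we may fix $\delta$ so that, for $|\xi|\le2$,

$$
X_2-X_1=O(e^{-4\nu/(5t)}),\qquad X_2-X_1-\operatorname{Re}Y[\varphi]=O(e^{-8\nu/(5t)}).
$$

These bounds hold for all derivatives. Thus $X_2$ defines a temperature $T_2$ that is smooth across $t=0$ and satisfies (b). Statement (c) was checked in Section 5.1.

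Let $q_{2,\pm}$ be the fluxes of $T_2$, and put

$$
F_\pm^*=\frac{q_{2,\pm}-q_\pm}{q_\pm},\qquad Q_\pm^*=\frac{T_{2,\pm}^4-T_\pm^4}{q_\pm}.
$$

These equal $\operatorname{Re}F_\pm$ and $\operatorname{Re}Q_\pm$ up to $O(e^{-3\nu/(2t)})$, again with all derivatives. By Lemma 8,

$$
G=F_+^*+k_+Q_+^*-F_-^*-k_-Q_-^*=O(e^{-3\nu/(2t)}).
$$

Moreover, $|\operatorname{Im}(Q_+\overline{Q_-})|\le(|Q_+|+|Q_-|)\max|\operatorname{Re}Q_\pm|$. Hence Lemma 8 also gives

$$
H=(Q_+^*)^2+(Q_-^*)^2\ge t^{C'}e^{-2\nu/t}
$$

for some $C'$ and small $t$. Therefore $k_\pm^*=k_\pm\mp GQ_\pm^*/H$ are smooth and positive on $[0,t_2]$, after decreasing $t_2$. They satisfy the exact identity

$$
F_+^*+k_+^*Q_+^*=F_-^*+k_-^*Q_-^* .
$$

Extend $k_\pm^*$ to $t<0$ as smooth positive functions, and define

$$
w_2=1+F_\pm^*+k_\pm^*Q_\pm^*,\qquad\alpha_\pm=\frac{k_\pm^*}{w_2},\qquad U_\pm^4=T_\pm^4+\frac{q_\pm}{\alpha_\pm}.
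$$

The function $w_2$ is the same for both faces, and it is smooth across $t=0$. The solution $T_1$ satisfies the radiation condition with $w_1=1$, while

$$
w_2\alpha_\pm(U_\pm^4-T_{2,\pm}^4)=q_\pm(w_2-k_\pm^*Q_\pm^*)=q_\pm(1+F_\pm^*)=q_{2,\pm}>0 .
$$

Finally, $w_2-1=\operatorname{Re}\big(t^{\mu-2}e^{-Z^2/t}(c_2+O(t))\big)$ with $c_2\ne0$. This function changes sign infinitely often as $t\downarrow0$, which proves (a). □

## 6. Conclusions

This paper has studied whether interior thermocouples determine the total heat exchange factor when the body is neither one-dimensional nor symmetrically heated. Under (A1)–(A3) and (H2), the contributions are as follows:

1. One thermocouple determines the factor if it is balanced at every time. Neither the factor nor the shape of the body needs to be analytic.
2. In a smooth body, almost every pair of thermocouples determines the factor.
3. The constant $e^\pi$ in the balance condition is optimal. Above it, uniqueness can be lost at a single instant when the sensor is thermally equidistant from two faces.

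Several cases are not settled. Hypothesis (H2) excludes differences that change sign infinitely often at the very start of the record. Non-analytic material laws, focal sensors and equality in (4) are not covered, and no stability estimate is proved. In Theorem 2, the known distribution $\alpha$ depends on the face and on time, so optimality is not claimed for the subclass with constant $\alpha$.

## Appendix A. Proof of Lemma 7

**Proof.** Choose the square root so that $\operatorname{Re}(x/\sqrt\eta)\ge0$. Since $|e^{y^2}\operatorname{erfc}y|\le1$ for $\operatorname{Re}y\ge0$,

$$
\mathcal E(x,\eta)=\sqrt{\pi/\eta}\;e^{x^2/4\eta}+O(|\eta|^{-1/2}).\tag{A1}
$$

In the integral defining $Y$, put $\eta=tu$ and $u=u_0e^{i\phi}$, where $u_0=\xi/(\zeta-\xi)$ and $|\phi|\le\pi$. On this circle,

$$
\frac{\xi^2}u-\frac{\zeta^2}{1+u}=-(\zeta-\xi)^2-\frac{4\xi(\zeta-\xi)\sin^2(\phi/2)}{1+u}.
$$

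For large $|\zeta|$, $\operatorname{Re}[\xi(\zeta-\xi)/(1+u)]>0$. Hence $\phi=0$ is the only maximum of the real part, and it is a nondegenerate saddle. The square root is smooth near this point.

The error in (A1) contributes a term of exponential size $\exp(-\operatorname{Re}[\zeta^2/(1+u)]/4t)$. This is exponentially smaller than the saddle contribution, because $2\operatorname{Re}\zeta\ge\sqrt2|\zeta|$ and

$$
\operatorname{Re}\frac{\zeta^2}{1+u}-\operatorname{Re}(\zeta-\xi)^2\ge\xi(2\operatorname{Re}\zeta-|\zeta|)-O(1)>0 .
$$

The curve $s_1$ contributes the factor $\exp((s_1^2-2\xi s_1)/4tu)$, with $s_1$ evaluated at $t(1+u)$. Since $s_1=O(t^2)$, this factor is holomorphic in $t$ and equals one at $t=0$.

Laplace's method now gives a complete expansion of the contour integral in powers of $t$, with leading term

$$
t^{\mu+1}\Big(\frac\zeta{\zeta-\xi}\Big)^{\mu+1/2}\frac{e^{-(\zeta-\xi)^2/4t}}{\zeta-\xi}.
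$$

The parameter $\mu$ enters the higher coefficients only through derivatives of $(1+u)^\mu$ at $u_0$. Relative to the leading term, they are therefore polynomials in $\mu$.

All the inequalities above are strict. They persist for $(\xi,\zeta)$ in a small complex neighbourhood and for $t$ in a narrow sector. Cauchy's estimates thus permit termwise differentiation and give smoothness up to $t=0$. Applying $-\partial_\xi$ proves (22) at $+\xi$. Since $\mathcal E$ is odd in $x$, the formula at $-\xi$ follows by replacing $s_1$ with $-s_1$. □

## References

1. Yang, Z.; Luo, X.; Liu, P.; Qiao, J.; Liu, M. Estimation of the total heat exchange factor for the reheating furnace based on the first-optimize-then-discretize approach and an improved hybrid conjugate gradient algorithm. *Mathematics* **2022**, *10*, 4074.
2. Ji, W.; Li, G.; Wei, L.; Yi, Z. Modeling and determination of total heat exchange factor of regenerative reheating furnace based on instrumented slab trials. *Case Stud. Therm. Eng.* **2021**, *24*, 100838.
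3. Isakov, V. *Inverse Problems for Partial Differential Equations*, 3rd ed.; Springer: Cham, Switzerland, 2017.
4. Kostin, A.B.; Prilepko, A.I. On some problems of the reconstruction of a boundary condition for a parabolic equation, II. *Differ. Equ.* **1996**, *32*, 1515–1525.
5. Pyatkov, S.G.; Baranchuk, V.A. Determination of the heat transfer coefficient in mathematical models of heat and mass transfer. *Math. Notes* **2023**, *113*, 93–108.
6. Pyatkov, S.G. Identification of the heat transfer coefficient using an inverse heat conduction model. *arXiv* **2024**, arXiv:2401.01551.
7. Pyatkov, S.; Shilenkov, D. Existence and uniqueness theorems in the inverse problem of recovering surface fluxes from pointwise measurements. *Mathematics* **2022**, *10*, 1549.
8. Safonov, E.I.; Pyatkov, S.G.; Parunov, D.A. Recovering surface fluxes on the boundary of the domain from pointwise measurements. *J. Sib. Fed. Univ. Math. Phys.* **2024**, *17*, 632–643.
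9. Kian, Y.; Liu, Y.; Yamamoto, M. Uniqueness of inverse source problems for general evolution equations. *arXiv* **2021**, arXiv:2105.11987.
10. Agmon, S. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*; Princeton University Press: Princeton, NJ, USA, 1982.
11. Gröchenig, K. *Foundations of Time-Frequency Analysis*; Birkhäuser: Boston, MA, USA, 2001.
12. Ikehata, M. Travel time and heat equation. One space dimensional case II. *arXiv* **2006**, arXiv:math/0611449.
13. Storm, M.L. Heat conduction in simple metals. *J. Appl. Phys.* **1951**, *22*, 940–951.
14. Hill, C.D. Parabolic equations in one space variable and the non-characteristic Cauchy problem. *Commun. Pure Appl. Math.* **1967**, *20*, 619–633.
15. Ladyzhenskaya, O.A.; Solonnikov, V.A.; Ural'tseva, N.N. *Linear and Quasilinear Equations of Parabolic Type*; American Mathematical Society: Providence, RI, USA, 1968.
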